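# Gaussian Interactive Relay Assisted Source Coding: High-Resolution Corner Points and the Cost of the Message Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two terminals exchange their sources through a relay that has side information, using each link once. Rezagah and Erkip bounded the rate-distortion regions of two message orders, *DSC/delivery* and *two cascaded rounds*, and left open when the bounds are tight. We study scalar jointly Gaussian sources with nonsingular covariance under squared error. At all distortions, both orders come within half a bit per link of the cut-set bound, and this constant is optimal for two cascaded rounds. In the high-resolution limit we determine exactly when each order meets the cut-set bound and when one order dominates the other. The main step is an exact high-resolution corner point for DSC/delivery. If no partial correlation vanishes and only one uplink may exceed its cut-set rate, its least excess is $-\frac12\log\max\{\rho^2,1-\rho^2\}$, where $\rho$ is the correlation of the sources given the side information. For $\rho^2>1/2$ a Körner–Marton code attains it. The worst-case high-resolution excess sum rate is exactly one bit for two cascaded rounds and at most $\log_2(5/4)$ bits for DSC/delivery.

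## I. Introduction

Terminals $A$ and $B$ observe correlated sequences $X^n$ and $Y^n$, and each wants an estimate of the other's sequence. They are connected only through a relay $R$, which observes a third sequence $Z^n$. Each of the four directed links carries one message. This is the interactive relay assisted source coding problem of Rezagah and Erkip [1].

Two message orders are studied in [1]. In *distributed source coding (DSC)/delivery*, both terminals speak first and the relay then answers both. In *two cascaded rounds*, the messages travel from $A$ through $R$ to $B$ and then back. Rezagah and Erkip gave inner and outer bounds for each order, compared the orders in two extreme regimes, and left the question of tightness open.

We take up these questions for scalar jointly Gaussian sources with nonsingular covariance and squared error. For two directly connected Gaussian terminals the order is irrelevant, since Wyner–Ziv coding meets the cut-set bound. With the relay we find the following.

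- At all distortions, half a bit per link above the cut-set bound suffices for both orders. No smaller constant suffices for two cascaded rounds (Theorems 4 and 6).
- At high resolution we obtain an exact corner point for each order, assuming for DSC/delivery that two partial correlations are nonzero (Corollaries 1 and 2).
- At high resolution, the zeros of the inverse covariance matrix decide whether the cut-set bound is tight and whether one order dominates. If there are no zeros, the two regions are incomparable at all sufficiently small distortions (Theorem 5).
- At high resolution, the worst-case excess sum rate is one bit for two cascaded rounds and at most $\log_2(5/4)\approx0.32$ bits for DSC/delivery (Theorem 6). For the inner bounds of [1] it is unbounded, when the cascade bound is read with a Markov condition that it omits (Theorem 7).

The main converse is Theorem 1. Its proof shows that if the links $A\to R$ and $R\to B$ run at their cut-set rates, then the relay's data determine a specific linear combination of the sources, up to a message of vanishing rate. This happens although the relay has no reconstruction constraint.

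Su and El Gamal [2] studied exchange through a broadcasting relay without side information, including a scheme in which the relay computes a function of the sources. Gaussian cascades were solved under degradedness assumptions in [3], [4], and a three-terminal interactive model is treated in [5]. Ma and Ishwar [6] showed that interaction can help two terminals with non-Gaussian sources. Our linear coding is that of Körner and Marton [7], whose Gaussian counterpart was developed in [8], [9]. In those works the linear function is prescribed. The last step of the proof of Theorem 1 resembles the converses for a prescribed sum in [7], [10].

The closest converse techniques come from the relay channel, where the cut-set bound is known to be loose [11]–[13]. Lemma 2 is a two-sided variant of lemmas in [11], [12], proved by the transportation method of Polyanskiy and Wu [14]. Theorem 3 is a source coding analogue of results of Zhang [15] and of El Gamal, Gohari and Nair [13], and the two slack terms in (8) have counterparts in [13, Prop. 1]. In those problems the destination sends nothing to the relay. Steps 2 and 3 in the proof of Theorem 1 handle an arbitrary such message. The half-bit scheme is compress-forward [16] with quantization at the noise level, as in [17].

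Section II gives the model and two lemmas. Sections III and IV prove outer and inner bounds for the two orders. Section V compares the orders with each other and with the inner bounds of [1].

## II. Problem Set-Up

### A. System Model

The triples $(X_i,Y_i,Z_i)$ are i.i.d., zero-mean and jointly Gaussian with nonsingular covariance. Logarithms are natural, so one bit is $\log 2$. The message $M_{jk}$ from node $j$ to node $k$ takes at most $e^{nR_{jk}}$ values. In both schemes $M_{AR}$ is a function of $X^n$, and $M_{RA}$ is a function of $(Z^n,M_{AR},M_{BR})$.

(a) *DSC/delivery (DSCD).* $M_{BR}$ is a function of $Y^n$, and $M_{RB}$ is a function of $(Z^n,M_{AR},M_{BR})$.

(b) *Two cascaded rounds (TCR).* $M_{RB}$ is a function of $(Z^n,M_{AR})$, and $M_{BR}$ is a function of $(Y^n,M_{RB})$. Thus $A$ starts, unless we say otherwise.

Terminal $B$ estimates $X^n$ from $(Y^n,M_{RB})$ with mean squared error at most $D_B$ per symbol. Terminal $A$ estimates $Y^n$ from $(X^n,M_{RA})$ with error at most $D_A$. A tuple of rates and distortions is *achievable* if codes approach it arbitrarily closely.

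### B. Notation

We write $\sigma^2_{U|V}$ for a single-letter conditional variance. The *partial correlations* $\rho_{XY},\rho_{XZ},\rho_{YZ}$ are the correlation coefficients of each pair given the third variable. The cut-set rates are

$$
\begin{aligned}
R^*_{AR}&=\tfrac12\log^+\frac{\sigma^2_{X|YZ}}{D_B}, & R^*_{RB}&=\tfrac12\log^+\frac{\sigma^2_{X|Y}}{D_B},\\
R^*_{BR}&=\tfrac12\log^+\frac{\sigma^2_{Y|XZ}}{D_A}, & R^*_{RA}&=\tfrac12\log^+\frac{\sigma^2_{Y|X}}{D_A}.
\end{aligned}\tag{1}
$$

The *excess rates* $r_{jk}=R_{jk}-R^*_{jk}$ are nonnegative in both schemes. We list them as $r=(r_{AR},r_{RB},r_{BR},r_{RA})$. Our outer bounds hold whenever

$$
0<D_B\le\sigma^2_{X|YZ},\qquad 0<D_A\le\sigma^2_{Y|XZ}.\tag{2}
$$

The *high-resolution region* $\mathcal E_{sch}$ of a scheme is the set of $r$ such that, for every $\epsilon>0$, the excess rates $r+(\epsilon,\epsilon,\epsilon,\epsilon)$ are achievable at all sufficiently small $D_A,D_B$. We put

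$$
\kappa=-\tfrac12\log\max\{\rho_{XY}^2,\,1-\rho_{XY}^2\},\qquad
\mu=-\tfrac12\log\big(1-\min\{\rho_{XY}^2,\rho_{XZ}^2\}\big).
$$

The letter $c$ denotes positive constants that depend only on the covariance and may change from line to line. In Section II-C and in the proofs of the outer bounds, capital letters denote blocks of length $n$.

### C. Preliminaries

We prove the outer bounds for a fixed code, with $\log$ in place of $\log^+$ in (1). They extend to achievable tuples by continuity. Write $M_1=M_{AR}$, $M_2=M_{BR}$ and $M=M_{RB}$.

The estimate at $B$ is a function of $(M_1,Y,Z)$ and also of $(M,Y)$. Hence $I(M_1;X|Y,Z)\ge nR^*_{AR}$ and $I(M;X|Y)\ge nR^*_{RB}$, which give

$$
I(M_1;Y,Z)\le nr_{AR},\qquad H(M|X,Y)\le nr_{RB}.\tag{3}
$$

If $C$ is a collection of messages that includes $M$, then $h(X|Y,C)\le\frac n2\log(2\pi eD_B)$. Therefore

$$
I(C;X|Y,Z)=h(X|Y,Z)-h(X|Y,C)+I(X;Z|Y,C)\ge nR^*_{AR}+I(X;Z|Y,C).\tag{4}
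$$

Below, $K$ is any random variable with finitely many values.

**Lemma 1.** *Let $O_1,O_2$ be memoryless observations, each jointly Gaussian with $X$, with $\sigma^2_{X|O_i}>0$ and $K-X-O_i$. Then*

$$
I(K;O_1)\le I(K;O_2)+\tfrac n2\log^+\big(\sigma^2_{X|O_2}/\sigma^2_{X|O_1}\big).
$$

*Proof.* Replace each observation by its scalar sufficient statistic for $X$, and couple the two so that one is a degraded version of the other. Neither mutual information changes. If $O_1$ is the noisier, apply data processing. Otherwise $I(K;O_1)-I(K;O_2)=I(K;O_1|O_2)\le I(X;O_1|O_2)$, which is the stated term. ∎

We also use three facts about Gaussian mixtures. Let $O=T+\sigma G$, with $G$ standard Gaussian and independent of $(T,K)$. Let $f_k$ be minus the logarithm of the density of $O$ given $K=k$. Then

$$
f_k>\tfrac n2\log(2\pi\sigma^2)\ \text{a.e.},\qquad
\sigma^2\nabla f_k(o)=o-E[T|K=k,O=o],\qquad
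\nabla^2f_k\preceq\sigma^{-2}I.\tag{5}
$$

The last holds because $\nabla^2f_k(o)=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}(T|K=k,O=o)$.

**Lemma 2.** *Let $(\Xi,O)$ be memoryless and jointly Gaussian, with $O$ scalar-valued per letter. Put $T=E[O|\Xi]$ and suppose $\sigma^2=\sigma^2_{O|\Xi}>0$. Let $\tilde O=T+\sigma\tilde G$, with $\tilde G$ standard Gaussian and independent of everything else. If $I(K;O|\Xi)\le nu$, then*

$$
|H(K|O)-H(K|\tilde O)|\le cn(u+\sqrt u).
$$

We call $\tilde O$ a *resampling* of $O$ given $\Xi$.

*Proof.* Scale so that $\sigma=1$, and define $f_k$ as in (5) for $\tilde O$. Put $F_k=f_k-\frac n2\log2\pi$. By (5),

$$
0\le F_k(o-\nabla F_k(o))\le F_k(o)-\tfrac12\|\nabla F_k(o)\|^2 .
$$

So $g_k=\sqrt{2F_k}$ is 1-Lipschitz. Also $Eg_K(\tilde O)^2=2h(\tilde O|K)-n\log2\pi\le cn$.

Talagrand's inequality [18] states that a law $Q$ and the law $\mathcal N(t,I)$ can be coupled with mean squared distance at most $2D(Q\|\mathcal N(t,I))$. Applied conditionally on $(K,\Xi)$, it gives a coupling with $E\|O-\tilde O\|^2\le2nu$. The $L^2$ norms of $g_K(O)$ and $g_K(\tilde O)$ therefore differ by at most $\sqrt{2nu}$, and

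$$
|Ef_K(O)-Ef_K(\tilde O)|\le cn(u+\sqrt u).
$$

Now $Ef_K(\tilde O)=h(\tilde O|K)$, while $Ef_K(O)=h(O|K)+D(P_{O|K}\|P_{\tilde O|K}|P_K)$. This divergence lies in $[0,nu]$ by data processing. Finally, $h(O)=h(\tilde O)$ gives $H(K|O)-H(K|\tilde O)=h(O|K)-h(\tilde O|K)$. ∎

## III. DSC/Delivery

### A. Outer Bound

**Theorem 1.** *Suppose $\rho_{XY}\rho_{XZ}\ne0$. Under (2), every tuple achievable by DSC/delivery satisfies*

$$
r_{BR}\ge\kappa-c\,(r_{AR}+r_{RB})^{1/8}.\tag{6}
$$

*Symmetrically, if $\rho_{XY}\rho_{YZ}\neq0$, then $r_{AR}\ge\kappa-c\,(r_{BR}+r_{RA})^{1/8}$.*

*Proof.* Both coefficients in $E[X|Y,Z]$ are nonzero. After scaling the variables and the distortions, we may assume

$$
X=Y+Z+N,
$$

where $N$ is standard Gaussian and independent of $(Y,Z)$. Put $P=\sigma^2_{Y|Z}$ and $S=\sigma^2_{Z|Y}$. Then $\rho^2_{XY}=\sigma^2_{Y|XZ}=P/(1+P)$.

The claim is trivial if $r_{AR}+r_{RB}>1$. Otherwise fix any $\epsilon\in(0,1]$ with $\epsilon\ge r_{AR}+r_{RB}$. Let $W=(M_1,M_2)$ and $C=(W,M)$.

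*Step 1: Resampling the side information.* By (3), $I(C;Z|X,Y)\le n\epsilon$. Let $\tilde Z$ be a resampling of $Z$ given $(X,Y)$. Since $H(C|Z)=H(W|Z)=H(W|\tilde Z)$, Lemma 2 gives $H(M|W,\tilde Z)\le cn\sqrt\epsilon$.

For the rest of the proof we discard the original $Z$, write $Z$ for $\tilde Z$, and put $N=X-Y-Z$. The laws of $(X,Y,Z,W)$ and of $(X,Y,C)$ are unchanged, so (3) and (4) still hold. We now also have

$$
C-(X,Y)-Z,\qquad H(M|W,Z)\le cn\sqrt\epsilon.\tag{7}
$$

Consequently

$$
nR_{AR}+cn\sqrt\epsilon\ge H(C|M_2,Z)\ge I(C;Y|M_2,Z)+I(C;X|Y,Z).
$$

Together with (4), this yields

$$
I(C;Y|M_2,Z)+I(X;Z|Y,C)\le cn\sqrt\epsilon.\tag{8}
$$

*Step 2: A first-order condition.* Let $L=X-Y=Z+N$, and put $Z_t=Z+tL$ for $|t|\le\frac12$. We show that $t=0$ nearly minimizes $h(Z_t|C)$.

The vector $Z_t$ is a multiple of $Z+\frac t{1+t}N$, so $Y-Z-Z_t$ is a Markov chain. Since $M_2$ is a function of $Y$,

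$$
I(Y;Z|M_2)-I(Y;Z_t|M_2)=I(Y;Z|Z_t,M_2)\le I(Y;Z|Z_t)\le\frac{nt^2}{2S(1+t)^2}.
$$

For any $O$, expanding $I(Y;O,C|M_2)$ in two ways gives

$$
I(Y;O|C)=I(Y;O|M_2)+I(Y;C|M_2,O)-I(Y;C|M_2).
$$

Apply this with $O=Z_t$ and with $O=Z$, subtract, and drop the nonnegative term $I(Y;C|M_2,Z_t)$. We get

$$
I(Y;Z_t|C)\ge I(Y;Z|C)-I(C;Y|M_2,Z)-cnt^2 .
$$

The left side is at most $I(X,Y;Z_t|C)$. On the right, $I(Y;Z|C)=I(X,Y;Z|C)-I(X;Z|Y,C)$. Moreover $h(Z_t|X,Y,C)=h(Z|X,Y,C)$, because $L$ is a function of $(X,Y)$. So (8) gives

$$
h(Z_t|C)\ge h(Z|C)-cn(\sqrt\epsilon+t^2).\tag{9}
$$

Let $T=E[Z|X,Y]$ and $\sigma^2=\sigma^2_{Z|XY}=S/(1+S)$. For any vector $V$ write $V^\circ=E[V|C,Z]$. By the Markov chain in (7), the facts (5) apply with $O=Z$ and $K=C$. Bounding entropy by cross-entropy and using Taylor's formula,

$$
h(Z_t|C)\le Ef_C(Z+tL)\le h(Z|C)+\frac t{\sigma^2}E\langle L,Z-T^\circ\rangle+cnt^2 .
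$$

Compare this with (9) at $t=\pm\frac12\epsilon^{1/4}$. It follows that

$$
|E\langle L,Z-T^\circ\rangle|\le cn\epsilon^{1/4}.\tag{10}
$$

*Step 3: The pair $(C,Z)$ nearly determines $N$.* Put $m=\frac1nE\|N-N^\circ\|^2$. Gaussian regression gives $T=\sigma^2L+\gamma Y$ for a constant $\gamma$. Hence

$$
T-T^\circ=\sigma^2(N-N^\circ)+\gamma(Y-Y^\circ).
$$

The vector $Z-T$ is independent of $L$, the error $T-T^\circ$ is orthogonal to $Z$, and $N$ is independent of $Y$. Therefore

$$
E\langle L,Z-T^\circ\rangle=E\langle N,T-T^\circ\rangle=n\sigma^2m-\gamma E\langle N,Y^\circ\rangle.\tag{11}
$$

To bound the last term, draw $Y'$ from the law of $Y$ given $(C,Z)$, conditionally independently of everything else. Then $E\langle N,Y^\circ\rangle=E\langle N,Y'\rangle$. Since $N$ is independent of $(M_2,Z)$, data processing and (8) give

$$
I(N;Y')\le I(N;Y'|M_2,Z)\le I(C;Y'|M_2,Z)=I(C;Y|M_2,Z)\le cn\sqrt\epsilon .
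$$

By the Gaussian rate-distortion bound, $E\|N-E[N|Y']\|^2\ge ne^{-2I(N;Y')/n}$. Thus $E\|E[N|Y']\|^2\le2I(N;Y')$. As $Y'$ has the law of $Y$, Cauchy–Schwarz gives $|E\langle N,Y'\rangle|\le cn\epsilon^{1/4}$. From (10) and (11) we conclude that

$$
m\le c\epsilon^{1/4}.\tag{12}
$$

*Step 4: The cost to terminal $B$.* Let $J=N+\delta G$, with $G$ standard Gaussian and independent of everything else. Since $M_1$ is a function of $X$,

$$
\begin{aligned}
nR_{BR}&\ge H(M_2|M_1,Z)=I(M_2;J|M_1,Z)+H(M_2|J,M_1,Z)\\
&\ge I(J;W|Z)-I(J;M_1|Z)+I(M_2;Y|J,X,Z).
\end{aligned}\tag{13}
$$

We bound the three terms in turn. First, $h(J|C,Z)\le\frac n2\log(2\pi e(m+\delta^2))$, so (7) gives

$$
I(J;W|Z)\ge I(J;C|Z)-H(M|W,Z)\ge\tfrac n2\log\frac1{m+\delta^2}-cn\sqrt\epsilon .
$$

Second, $\sigma^2_{X|JZ}\ge P$ and $\sigma^2_{X|YZ}=1$. Lemma 1 and (3) give

$$
I(J;M_1|Z)\le I(M_1;J,Z)\le n\epsilon+\tfrac n2\log^+\frac1P .
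$$

Third, some function of $(X,Z,M_2)$ estimates $Y$ with distortion at most $D_A$, because the law of $(X,Y,Z,W)$ is the original one. Also $1/\sigma^2_{Y|JXZ}=1+1/P+1/\delta^2$. Hence

$$
I(M_2;Y|J,X,Z)\ge-\tfrac n2\log\big(D_A(1+1/P+1/\delta^2)\big).
$$

Substituting in (13),

$$
R_{BR}\ge\tfrac12\log\frac{\min\{1,P\}}{D_A}-\tfrac12\log\Big(1+\frac m{\delta^2}\Big)-\tfrac12\log\big(1+\delta^2(1+1/P)\big)-c\sqrt\epsilon .
$$

The first term equals $R^*_{BR}+\kappa$. With $\delta^2=\epsilon^{1/8}$, the other terms are $O(\epsilon^{1/8})$ by (12). This proves (6). The second statement follows by exchanging $A$ and $B$. ∎

**Remark 1.** None of the outer bounds in [1] excludes the point $r=0$. Its Remark 1 and Theorem 3 evaluate to (1), since Gaussian Wyner–Ziv coding has no rate loss. Its Theorem 1 constrains the auxiliaries $U_1,U_2$ only separately. One may take $U_1$ uniform on $[0,1)$ and $U_2=U_1+\varphi(X,Y)\bmod1$, for a Borel injection $\varphi$ into $[0,1)$. Both uplink constraints then vanish, and $V_1,V_2$ may be arbitrary test channels from $(X,Y)$.

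### B. Inner Bound

**Theorem 2.** *The region $\mathcal E_{DSCD}$ contains $\big(0,0,-\frac12\log(1-\rho_{XY}^2),0\big)$. For every $\lambda\neq0$ it also contains*

$$
\Big(\tfrac12\log\frac{\sigma^2_{X-\lambda Y|Z}}{\sigma^2_{X|YZ}},\ 0,\ \tfrac12\log\frac{\sigma^2_{X-\lambda Y|Z}}{\lambda^2\sigma^2_{Y|XZ}},\ 0\Big).\tag{14}
$$

*Proof.* Let $\bar X=\lfloor X/\delta\rfloor$ and $\bar Y=\lfloor\lambda Y/\delta\rfloor$. The terminals exchange these integers losslessly and describe the remainders separately. We let $n\to\infty$, then $D_A,D_B\to0$, and then $\delta\to0$.

*Remainders.* The variable $X-\delta\bar X$ lies in an interval of length $\delta$. A test channel that adds Gaussian noise of variance $D_B$ shows that it can be described at rate

$$
\log\delta-\tfrac12\log(2\pi eD_B)+o(1).
$$

Likewise $Y-\delta\bar Y/\lambda$ can be described at rate $\log(\delta/|\lambda|)-\frac12\log(2\pi eD_A)+o(1)$. The relay forwards both descriptions.

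*Integers.* Let $V$ be integer-valued with $\delta V=\xi+O(\delta)$, where $\xi$ is a linear form in $X,Y$. Let $O$ consist of some of $X,Y,Z$. Adding an independent uniform variable on $[0,1)$ to $V$ and using the Gaussian maximum entropy bound gives

$$
H(V|O)\le\tfrac12\log(2\pi e\sigma^2_{\xi|O})-\log\delta+o(1).\tag{15}
$$

The same bound holds if the decoder has $\bar Y$ in place of $Y$.

Any rate $R>H(V|O)$ is achievable with a linear hash. Take a prime $p\in(4n,8n)$ and a uniformly random matrix over $\mathbb F_p$ with $\lceil nR/\log p\rceil$ rows. With probability tending to one, all entries of $V^n$ lie in $(-2n,2n)$. Two distinct such sequences have the same hash with probability at most $e^{-nR}$, so the Slepian–Wolf argument applies. Projecting the final estimates onto a ball of radius $c\sqrt n$ makes the distortion due to decoding errors vanish.

*The first point.* Terminal $B$ sends $\bar Y$ at rate $H(\bar Y|Z)$, and $A$ sends $\bar X$ at rate $H(\bar X|\bar Y,Z)$. The relay decodes both and delivers them at rates $H(\bar X|Y)$ and $H(\bar Y|X)$.

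*The point (14).* Let $V=\bar X-\bar Y$, so that $\xi=X-\lambda Y$. Both terminals apply the same linear hash, of rate $H(V|Z)$. The relay subtracts the hashes and decodes $V$. It delivers $V$ to $B$ at rate $H(V|Y)$ and to $A$ at rate $H(V|X)$. Here $\sigma^2_{\xi|Y}=\sigma^2_{X|Y}$ and $\sigma^2_{\xi|X}=\lambda^2\sigma^2_{Y|X}$.

In both schemes, adding (15) to the rate of the remainder cancels $\log\delta$ and gives the stated point. ∎

**Corollary 1.** *If $\rho_{XY}\rho_{XZ}\ne0$, then $(0,0,r_{BR},r_{RA})\in\mathcal E_{DSCD}$ if and only if $r_{BR}\ge\kappa$ and $r_{RA}\ge0$.*

*Proof.* Necessity follows from Theorem 1. If $\rho_{XY}^2\le\frac12$, the first point of Theorem 2 is $(0,0,\kappa,0)$. Otherwise take $\lambda=\rho_{XY}\sigma_{X|Z}/\sigma_{Y|Z}$, for which (14) is $(0,0,-\frac12\log\rho^2_{XY},0)$. ∎

## IV. Two Cascaded Rounds

### A. Outer Bound

**Theorem 3.** *Under (2), every tuple achievable by two cascaded rounds satisfies*

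$$
r_{AR}\ge\mu-c\sqrt{r_{RB}},\tag{16}
$$

$$
\frac{\sigma^2_{Y|Z}}{\sigma_Y^2}\,e^{-2r_{AR}}+\rho_{YZ}^2\,e^{-2r_{RB}}\le1.\tag{17}
$$

*Proof.* Let $C=(M_1,M)$, which is now a function of $(X,Z)$. Put $nu=I(C;Z|X)=H(M|X)$, $nv=I(C;Y|X)$ and $\tau=\rho_{YZ}^2<1$. By (3), $0\le u-v\le r_{RB}$.

Write $Y=\alpha X+\beta Z+N'$ with $N'$ independent of $(X,Z)$. As in Oohama's converse [19], the conditional entropy power inequality gives

$$
e^{2h(Y|X,C)/n}\ge\beta^2e^{2h(Z|X,C)/n}+2\pi e\sigma^2_{Y|XZ}.
$$

Dividing by $2\pi e\sigma^2_{Y|X}$,

$$
e^{-2v}\ge\tau e^{-2u}+1-\tau.\tag{18}
$$

*Proof of (16).* We may assume $r_{RB}\le1$. By convexity, (18) implies $v\le\tau u$, so $v\le u\le r_{RB}/(1-\tau)$. Let $\tilde Y$ and $\tilde Z$ be resamplings of $Y$ and $Z$ given $X$. Apply Lemma 2 to $Z$, then Lemma 1 to $\tilde Z$ and $\tilde Y$, and then Lemma 2 to $Y$. This gives

$$
nR_{AR}\ge H(C|Z)\ge H(C|Y)-\tfrac n2\log^+\frac{\sigma^2_{X|Y}}{\sigma^2_{X|Z}}-cn\sqrt{r_{RB}} .
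$$

Since $H(C|Y)\ge nR^*_{RB}$, we obtain

$$
R_{AR}\ge\tfrac12\log\frac{\min\{\sigma^2_{X|Y},\sigma^2_{X|Z}\}}{D_B}-c\sqrt{r_{RB}},
$$

which is (16).

*Proof of (17).* We have $nR_{AR}\ge H(C|Z)\ge I(C;Y|Z)+I(C;X|Y,Z)$. Also $I(C;Y|Z)\ge I(Y;Z|C)-I(Y;Z)$. By (4),

$$
nr_{AR}+I(Y;Z)\ge I(X,Y;Z|C)\ge I(Y;Z|X,C)=-\tfrac n2\log(1-\tau)-nv .
$$

So the first term of (17) is at most $(1-\tau)e^{2v}$. By (18), this is at most $1-\tau e^{-2(u-v)}\le1-\tau e^{-2r_{RB}}$. ∎

### B. Inner Bound

**Theorem 4.** *(a) For all $D_A,D_B>0$, an excess of $\frac12\log2$ on each link is achievable in both schemes.*

*(b) The region $\mathcal E_{TCR}$ contains $(\mu,0,0,0)$. It also contains every $(r_1,r_2,0,0)$ with $r_1,r_2\ge0$ and*

$$
e^{-2r_1}+\rho_{XZ}^2e^{-2r_2}\le1.\tag{19}
$$

*Proof.* We use the Wyner–Ziv theorem for general sources [20]. For an i.i.d. vector source $V$ of finite variance with decoder side information $O$, and any $U-V-O$, the rate $I(V;U|O)$ achieves the mean squared error of any estimator of $V$ from $(U,O)$.

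Write $X=aY+bZ+N$ with $N$ independent of $(Y,Z)$. Put $v=\sigma^2_{X|YZ}$ and $s=\sigma^2_{X|Y}$. For $w\in(v,s]$, the relay describes $bZ$ to $B$ at distortion $w-v$, using rate $\frac12\log\frac{s-v}{w-v}$. Terminal $B$ then has an estimate of $X$ with error $w$.

If $w>D_B$, treat blocks of this code as symbols, with that estimate as side information. Terminal $A$ uses a test channel that adds Gaussian noise of variance $d$, where $1/d=1/D_B-1/w$, and the relay forwards its message. Linear estimation gives distortion $D_B$, and the rate is at most $\frac12\log(1+w/d)=\frac12\log(w/D_B)$. We have therefore achieved

$$
R_{AR}=\tfrac12\log^+\frac w{D_B},\qquad R_{RB}=R_{AR}+\tfrac12\log\frac{s-v}{w-v}.\tag{20}
$$

For $w=s$ the relay only forwards and the last term is absent. This choice is available also when $s=v$.

(a) Take $w=\min\{s,\max\{2v,D_B\}\}$. Then $r_{AR}\le\frac12\log2$. If $w=s$, then $r_{RB}=0$. Otherwise $w\ge D_B$ and $w-v\ge w/2$, so $R_{RB}\le\frac12\log(2s/D_B)$. Send $Y$ to $A$ in the same way. Neither direction uses the messages of the other, so the code fits both orders.

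(b) *First round.* For $D_B\le v$, the rates (20) satisfy (19) with equality, because $\rho^2_{XZ}=1-v/s$. If $s>v$, then $r_{RB}$ takes every value in $[0,\infty)$ as $w$ decreases from $s$ to $v$. The choice $w=s$ always gives $(r_{AR},r_{RB})=(-\frac12\log(1-\rho^2_{XZ}),0)$. Alternatively, as in Theorem 2, the relay can decode $\bar X$ using $Z$ and deliver it to $B$. This gives $(-\frac12\log(1-\rho^2_{XY}),0)$ in the limit. The better of these two points is $(\mu,0)$.

*Second round.* We show that it needs no excess rate in the limit. Fix $\delta$, and let $\Delta_i=\bar X_i-\lfloor\hat X_i/\delta\rfloor$, where $\hat X_i$ is the estimate at $B$. For any $\theta>0$, we have $\Delta_i=0$ unless $X_i$ is within $\theta$ of $\delta\mathbb Z$ or $|X_i-\hat X_i|>\theta$. Also $|\Delta_i|\le1+|X_i-\hat X_i|/\delta$. So the average second moment of the integers $\Delta_i$ tends to zero with $D_B$, and hence so does their average entropy. A hash of $\bar X$ of vanishing rate, added to the first round, thus lets $B$ recover $\bar X$.

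Let $\alpha$ be the coefficient of $X$ in $E[Y|X,Z]$. Terminal $B$ forms $V=\lfloor Y/\delta\rfloor-\lfloor\alpha\bar X\rfloor$ and sends it at rate $H(V|Z)$. The relay decodes $V$ and sends it to $A$ at rate $H(V|X)$. The remainder of $Y$ is forwarded as in Theorem 2. For $\xi=Y-\alpha X$ we have $\sigma^2_{\xi|Z}=\sigma^2_{Y|XZ}$ and $\sigma^2_{\xi|X}=\sigma^2_{Y|X}$. By (15), both excess rates tend to zero. ∎

Combining (16) with Theorem 4(b) gives the whole face $r_{RB}=0$.

**Corollary 2.** *A nonnegative vector with $r_{RB}=0$ lies in $\mathcal E_{TCR}$ if and only if $r_{AR}\ge\mu$.*

## V. Discussion

We compare the two orders first for a given covariance and then in the worst case.

### A. Case 1: A Fixed Covariance

**Theorem 5.** *For every nonsingular covariance:*

1. *$0\in\mathcal E_{TCR}$ if and only if $\rho_{XY}\rho_{XZ}=0$.*
2. *$0\in\mathcal E_{DSCD}$ if and only if $\rho_{XY}=0$ or $\rho_{XZ}=\rho_{YZ}=0$.*
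3. *$\mathcal E_{DSCD}\subseteq\mathcal E_{TCR}$ if and only if $\rho_{XY}\rho_{XZ}=0$.*
4. *$\mathcal E_{TCR}\subseteq\mathcal E_{DSCD}$ if and only if $\rho_{XY}\rho_{YZ}=0$.*

*If all three partial correlations are nonzero, then for all sufficiently small $D_A,D_B$ neither scheme's rate region contains the other's.*

*Proof.* Part 1 follows from Corollary 2.

For part 2, Theorem 2 covers $\rho_{XY}=0$. If $\rho_{XZ}=\rho_{YZ}=0$, forwarding Wyner–Ziv codes in both directions meets (1). In every other case $\kappa>0$ and one of the two bounds in Theorem 1 applies.

For part 3, if $\rho_{XY}\rho_{XZ}=0$ then $\mathcal E_{TCR}$ is the whole nonnegative orthant. Otherwise $(0,0,\kappa,0)$ lies in $\mathcal E_{DSCD}$ and violates (16).

For part 4, if $\rho_{XY}=0$ then $\mathcal E_{DSCD}$ is the whole orthant. If $\rho_{YZ}=0$, keep the first round of any TCR code and replace the second by a forwarded Wyner–Ziv code. The result is a DSC/delivery code, and the new part meets (1). Otherwise $(\kappa/2,r_2,0,0)$ lies in $\mathcal E_{TCR}$ for large $r_2$ by (19), and it violates the second bound in Theorem 1.

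Both violations are strict, and the violated bounds hold throughout (2) with the same constants. This gives the last statement. ∎

### B. Case 2: The Worst Covariance

Let $\Gamma_{sch}$ be the infimum of the sum of the four excess rates over $\mathcal E_{sch}$. Consider the sources

$$
X=Y+Z+N,\qquad Y,Z,N\ \text{independent with variances}\ k^2,\ k,\ 1.\tag{21}
$$

For large $k$ the two sources are highly correlated, and the relay has a noisy view of their difference.

**Theorem 6.** *For every nonsingular covariance, $\Gamma_{DSCD}\le\log\frac54$ and $\Gamma_{TCR}\le\log2$. For the sources (21), as $k\to\infty$,*

$$
\Gamma_{DSCD}\to0,\qquad\Gamma_{TCR}\to\log2,
$$

*whichever terminal starts the cascade. For two cascaded rounds, the constant in Theorem 4(a) cannot be lowered.*

*Proof.* Put $\rho=|\rho_{XY}|$. In (14) take $\lambda=\pm\sigma_{X|Z}/\sigma_{Y|Z}$, with the sign of $\rho_{XY}$. Each uplink then has excess $\frac12\log\frac2{1+\rho}$. So Theorem 2 gives

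$$
\Gamma_{DSCD}\le\min\Big\{-\tfrac12\log(1-\rho^2),\ \log\frac2{1+\rho}\Big\}.
$$

The first term increases with $\rho$ and the second decreases. Both equal $\log\frac54$ at $\rho=\frac35$. Next, $r_1=r_2=\frac12\log2$ satisfies (19), so $\Gamma_{TCR}\le\log2$.

For (21) we have

$$
\rho^2_{XY}=\frac{k^2}{1+k^2},\qquad\rho^2_{XZ}=\frac k{1+k},\qquad\rho^2_{YZ}=\rho^2_{XY}\rho^2_{XZ}.
$$

All three tend to one, so $\Gamma_{DSCD}\to0$. The ratios $\sigma^2_{Y|Z}/\sigma^2_Y$ and $\sigma^2_{X|Z}/\sigma_X^2$ also tend to one. Apply the inequality of arithmetic and geometric means to (17), or to its mirror image if $B$ starts. The two excess rates of the first round then sum to at least $\log2-o(1)$, uniformly over (2). In particular, one of them is at least $\frac12\log2-o(1)$. ∎

The same sources show how far the inner bounds of [1] are from optimal. We use the auxiliary variables of [1], and we read its Theorem 4 with the condition $V_1-(X,U_1)-(U_0,W_1)$. Some such condition is needed. Without it, $V_1$ could be a one-time pad and $W_1=S_1$ a padded quantization of $X$, which would allow $R_{AR}=0$ at any distortion.

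**Theorem 7.** *Fix a nonsingular covariance and let $D_A,D_B\to0$. Every point of the DSC/delivery inner bound [1, Thm. 2] satisfies*

$$
r_{AR}+r_{BR}\ge I(X;Y|Z)-o(1).
$$

*Every point of the cascade inner bound [1, Thm. 4], read as above, satisfies*

$$
r_{AR}\ge I(Y;Z|X)-I(Y;Z)-o(1).
$$

*For the sources (21), both limits tend to infinity with $k$.*

*Proof.* All quantities here are single-letter. We first show that if $U-X-(Y,Z)$ and some $g(U,Y,Z)$ estimates $X$ with error at most $D_B$, then

$$
I(X;U)\ge R^*_{AR}+I(X;Y,Z)-o(1),\tag{22}
$$

uniformly in $U$. We have $I(X;U)=I(X;U|Y,Z)+I(U;Y,Z)$, and the first term is at least $R^*_{AR}$.

Take any sequence $(U_j,g_j)$ with error tending to zero, and let $(Y',Z')$ be a copy of $(Y,Z)$ independent of everything else. The law of $(U_j,X,Y',Z')$ has density $p(y,z)/p(y,z|x)$ with respect to that of $(U_j,X,Y,Z)$. This density does not depend on $j$, so $g_j(U_j,Y',Z')\to X$ in probability. Data processing and lower semicontinuity of mutual information give $\liminf I(U_j;Y,Z)\ge I(X;Y,Z)$. This proves (22).

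The sum constraint in [1, Thm. 2] gives

$$
\begin{aligned}
R_{AR}+R_{BR}&\ge I(X;U_1|Z,Q)+I(Y;U_2|X,Z,Q)\\
&\ge I(X;U_1,Q)-I(X;Z)+R^*_{BR}.
\end{aligned}
$$

The estimate at $B$ can be simulated from $(U_1,Q,Y,Z)$. So (22) applies with $U=(U_1,Q)$ and gives the first claim.

In [1, Thm. 4], put $U'=(U_0,U_1,W_1)$. The Markov condition gives $I(X;V_1|U_1)\ge I(X;V_1|U')$. Hence

$$
R_{AR}\ge I(X;U'|Z)+I(X;V_1|Y,U_1)\ge I(X;U',V_1)-I(X;Z)-I(X;Y).
$$

Apply (22) with $U=(U',V_1)$, and use $I(X;Y,Z)-I(X;Z)-I(X;Y)=I(Y;Z|X)-I(Y;Z)$.

For (21), $I(Y;Z)=0$ while $\rho_{XY}^2$ and $\rho^2_{YZ}$ tend to one. ∎

## VI. Conclusion

For nonsingular scalar Gaussian sources under squared error, the cut-set bound for interactive relay assisted source coding can be raised by at most half a bit per link, and two cascaded rounds can require that much. The inner bounds of [1] can be improved by an unbounded amount. At high resolution we found exact corner points and classified the covariances for which the cut-set bound is tight or one order dominates.

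The full four-dimensional regions remain open. We also do not know whether $\log\frac54$ is the exact worst case for DSC/delivery, or whether the exponent $1/8$ in Theorem 1 is the best possible.
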